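# A short proof of the escape-time separation between trust-region radius rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rieussec and Bastin [1] show that a trust-region radius tied to the gradient norm can take arbitrarily long to leave a flat saddle, whereas the textbook radius leaves it in a time independent of the flatness. Their proof goes through two subproblem solvers, a running maximum of the iterates, and a two-phase analysis of accepted and rejected steps. This note needs none of the three. Near the saddle, every term of the model is minimised at the same point of the trust region, and that point is the Cauchy point. The lower bound then takes one inequality and the upper bound one count.

We recover the lower bound exactly, and the upper bound with a smaller constant and one hypothesis fewer. We also correct two side assertions of [1].

## 1 Introduction

A trust-region method may compute its radius from the previous radius [3] or tie it to the gradient norm [4; 5; 6]. Both choices give first-order convergence, and [2] treats them in one framework. They behave differently near a saddle. The main theorem of the study [1], stated there as Claim 7 and proved in its Section 10, exhibits the difference on a double well of flatness $\varepsilon$. A gradient-anchored rule needs at least of order $1/\varepsilon$ iterations to escape, and the textbook rule needs $\mathcal O(1)$.

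The contrast has a precedent in first-order methods. Exit times of gradient descent are studied in [7], and Murray, Swenson and Kar [8] show in continuous time that normalising the gradient removes the stall at a saddle. For the trust-region statement, the proof in [1] is the only one we know.

Our proof replaces three parts of it.

- **The solvers.** In [1], an invariant line comes from an induction inside conjugate gradients and from the Moré–Sorensen characterisation of the exact step. A second lemma then identifies the step. We read both facts off the signs of the model's coefficients.
- **The running maximum.** Identifying the step first makes the iterates monotone, so no auxiliary sequence is needed.
- **The order of the iterations.** For the textbook rule, [1] follows an initial contraction and then pairs rejections with acceptances. We count the two kinds of iteration and ignore their order.

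The example, the anchoring condition, the growth factor $1+C\varepsilon$, the outward step and the exact expansion of the ratio are all from [1]. Bounding rejections by acceptances is a standard device of complexity analysis; see [9, Lemma 2.3.1] and [10, Lemma 3.17]. We prove the instance we use.

Section 2 states the theorem and Section 3 contains its whole proof. Section 4 compares it with the statements of [1] and examines the dependence on the model. Appendix A shortens a separate result of [1] on truncated conjugate gradients.

## 2 From the escape claim to one theorem

### 2.1 The flat well and the iteration

For $0<\varepsilon<\frac12$ let
$$
f(x,y)=\tfrac12x^2+\varepsilon\left(\tfrac14y^4-\tfrac12y^2\right).
$$
The iterates $z_k=(x_k,y_k)$ start at $(0,y_0)$ with $0<y_0\le\frac12$. Negative $y_0$ follows by reflection. We work in exact arithmetic without a stopping test, and set
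$$
k_{\rm esc}=\inf\{k:|y_k|>\tfrac12\}.
$$

Write $g_k=\nabla f(z_k)$ and $m_k(s)=g_k^\top s+\frac12s^\top H_ks$. Iteration $k$ computes a step with $\|s_k\|\le\Delta_k$ and the ratio
$$
\rho_k=\frac{f(z_k)-f(z_k+s_k)}{-m_k(s_k)},
$$
taken as $-\infty$ if the denominator is not positive. If $\rho_k\ge\eta$ the step is accepted and $z_{k+1}=z_k+s_k$. Otherwise $z_{k+1}=z_k$. The radius is positive whenever $g_k\ne0$. The constants satisfy $0\le\eta\le\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1<\gamma_3$.

**Assumption E** (exact model, Cauchy step or better)**.** $H_k=\nabla^2f(z_k)$ and $m_k(s_k)\le m_k(s_k^C)$, where the Cauchy point $s_k^C$ minimises $m_k$ over the feasible part of the ray $\{-tg_k:t\ge0\}$.

This covers both solvers used in [1]. An exact solver satisfies it by definition. Truncated conjugate gradients move first to the Cauchy point and never increase the model afterwards [11].

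### 2.2 The radius mechanisms

- **R-delta** multiplies $\Delta_k$ by $\gamma_1$ if $\rho_k<\eta_1$, by $\gamma_2$ if $\eta_1\le\rho_k<\eta_2$, and by $\gamma_3$ if $\rho_k\ge\eta_2$. This is the form implemented and analysed in [1].
- **Capped R-grad** sets $\Delta_k=\mu_k\|g_k\|$ with $0<\mu_k\le\overline\mu$, and does not reduce $\mu_k$ when $\rho_k\ge\eta_2$.
- **R-DFO** multiplies $\Delta_k$ by a factor in $[1,\gamma_3]$ if $\rho_k\ge\eta_1$ and $\Delta_k\le\zeta\|g_k\|$, and by a factor in $[\gamma_1,\gamma_2]$ otherwise. Here $\zeta>0$.

As in [1], one condition handles the last two.

**Condition C.CA** (with constants $C>0$ and $k_0\ge0$)**.** For every $k\ge k_0$,
$$
\Delta_k\le C\max_{k_0\le j\le k}\|g_j\|.
$$

### 2.3 The statement

Write $\lceil t\rceil_+=\max\{0,\lceil t\rceil\}$.

**Theorem 2.1** (Separation of the escape times)**.** *Let Assumption E hold.*

*(i) If Condition C.CA holds with $k_0<k_{\rm esc}$, then*
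$$
k_{\rm esc}>k_0+\frac{\ln\bigl(1/(2y_{k_0})\bigr)}{\ln(1+C\varepsilon)}.\tag{2.1}
$$
*In particular, if $k_0=0$ and $K>0$, then $k_{\rm esc}>K$ whenever $\varepsilon<\ln(1/(2y_0))/(CK)$.*

*(ii) Capped R-grad satisfies C.CA with $C=\overline\mu$ and $k_0=0$. R-DFO satisfies it with $C=\gamma_3\zeta$ from any $k_0$ at which $\Delta_{k_0}\le\zeta\|g_{k_0}\|$. If there is no such index, then $\Delta_k$ and $\|g_k\|$ tend to zero geometrically and $k_{\rm esc}<\infty$.*

*(iii) Let $0<\delta\le\sqrt{(1-\eta_2)/2}$. Under R-delta, for every $\varepsilon$,*
$$
k_{\rm esc}\le A+\left\lceil\theta A+\frac{\ln(\delta/\Delta_0)}{\ln\gamma_1}\right\rceil_+,
\qquad
A=\left\lceil\frac1{2\min\{\Delta_0,\gamma_1\delta\}}\right\rceil,
\quad
\theta=\frac{\ln\gamma_3}{\ln(1/\gamma_1)}.\tag{2.2}
$$

## 3 One step, and the two bounds it gives

**The solver has no choice to make.**

**Lemma 3.1** (The step and its ratio)**.** *Under Assumption E, if $z_k=(0,y)$ with $0<y\le\frac12$, then $s_k=(0,\Delta_k)$ and $1-\rho_k\le2\Delta_k^2$.*

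*Proof.* Write $\Delta=\Delta_k$. The model is
$$
m_k(u,v)=\tfrac12u^2-\varepsilon av-\tfrac12\varepsilon bv^2,
\qquad a=y(1-y^2)\ge\tfrac34y,\quad b=1-3y^2\ge\tfrac14 .
$$
On the trust region each of the three terms is smallest at $(0,\Delta)$, and the second is smallest only there. So $(0,\Delta)$ is the unique minimiser. It lies along $-g_k=(0,\varepsilon a)$, so it is the Cauchy point, and therefore it is $s_k$.

The predicted reduction is $\varepsilon\Delta(a+\frac12b\Delta)\ge\frac12\varepsilon\Delta(y+\frac14\Delta)$. It exceeds the actual reduction by the cubic and quartic Taylor terms, $\varepsilon\Delta^3(y+\frac14\Delta)$. Dividing gives $1-\rho_k\le2\Delta^2$. ∎

Applying the lemma from $k=0$ onwards gives, for every $k<k_{\rm esc}$,
$$
x_k=0,\qquad
y_{k+1}=\begin{cases}y_k+\Delta_k&\text{if accepted,}\\ y_k&\text{if rejected,}\end{cases}
\qquad
\tfrac34\varepsilon y_k\le\|g_k\|\le\varepsilon y_k.\tag{3.1}
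$$

**The theorem follows from this recursion.**

*Proof of Theorem 2.1.* (i) For $k_0\le k<k_{\rm esc}$, monotonicity of $y_k$ and C.CA give $\Delta_k\le C\varepsilon y_k$, hence $y_{k+1}\le(1+C\varepsilon)y_k$. If $k_{\rm esc}$ is finite, then $\frac12<y_{k_0}(1+C\varepsilon)^{k_{\rm esc}-k_0}$, which is (2.1). The last assertion follows from $\ln(1+t)\le t$.

(ii) The case of R-grad is its definition. R-DFO enlarges the radius only when $\Delta_k\le\zeta\|g_k\|$, so $\Delta_{k+1}\le\max\{\Delta_k,\gamma_3\zeta\|g_k\|\}$. Iterating from $k_0$ gives C.CA. If there is no $k_0$, then $\zeta\|g_k\|<\Delta_k\le\gamma_2^k\Delta_0$ for all $k$. Since $\|g_k\|\ge\frac34\varepsilon y_0$ before escape, the run escapes.

(iii) Consider the iterations $k<k_{\rm esc}$. By the lemma, $\Delta_k\le\delta$ implies $\rho_k\ge\eta_2$. The radius therefore shrinks only from above $\delta$, and it never falls below $\min\{\Delta_0,\gamma_1\delta\}$. Each acceptance raises $y_k$ by at least this much, so there are at most $A$ acceptances. If the $r$-th rejection occurs at iteration $k$, then
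$$
\delta<\Delta_k\le\Delta_0\,\gamma_3^{A}\,\gamma_1^{\,r-1},
$$
so $r-1<\theta A+\ln(\delta/\Delta_0)/\ln\gamma_1$. Adding the two counts gives (2.2). ∎

## 4 What is recovered, and what cannot be

### 4.1 The original statements, collected

**The lower bound is the same.** Part (i) gives Proposition 10.2 and Corollary 10.3 of [1]. There the hypothesis $k_0<k_{\rm esc}$ is written $|y_{k_0}|\le\frac12$. The two agree because an escaped run does not return.

To see this, take $z_k=(0,y)$ with $y>\frac12$ and $y\ne1$. Any step $(u,v)$ off the ray along $-g_k$ is strictly improved by the step of length $|v|$ on that ray, so $s_k$ is the Cauchy point. For $y<1$ it raises $y$. For $y>1$ it goes no lower than the Newton point $2y^3/(3y^2-1)\ge1$. At $y=1$ the run stays where it is.

**The upper bound is smaller.** Proposition 10.6 of [1] assumes $\gamma_1\gamma_3\le1$ and states
$$
k_{\rm esc}\le\left\lceil\frac{\ln(\delta^\star/\Delta_0)}{\ln\gamma_1}\right\rceil_++2\left\lceil\frac1{2m}\right\rceil,
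\qquad \delta^\star=\frac{1-\eta_2}6,\quad m=\gamma_1\min\{\Delta_0,\delta^\star\}.
$$
This follows from (2.2) at $\delta=\delta^\star$, since then $\theta\le1$ and $A\le\lceil1/(2m)\rceil$. The experiments of [1] use $\eta_2=0.9$, $\gamma_1=\frac14$, $\gamma_3=2$ and $\Delta_0=1$. At these values the bound above is $243$, and (2.2) with the largest admissible $\delta$ is $15$.

Since $\varepsilon$ cancels from $\rho_k$, recursion (3.1) also shows that R-delta produces the same iterates up to escape for every $\varepsilon$.

**One clause about R-DFO has to be reversed.** Part (ii) gives Proposition 10.4 of [1], except for its final assertion that a run with no entry index converges to the saddle. Every such run escapes, as the never-entering runs tabulated in [1] do.

For an exact instance, take $y_0=\Delta_0=\frac12$, $\zeta=1$ and $\eta=0.1$. Then $\Delta_0>\|g_0\|$ and $\rho_0=\frac9{14}$, so the first step lands on the minimiser $(0,1)$. From there the gradient is zero and the radius is positive, so no entry index exists.

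### 4.2 How far the lower bound is free of the model

The abstract of [1] describes the lower bound as needing only $\|s_k\|\le\Delta_k$ from the model and the solver. Its proof also uses $x_k=0$, which depends on both. The arbitrarily slow escape survives without that property, at a different rate.

**Proposition 4.1** (Any model and any solver)**.** *Drop Assumption E, and let C.CA hold with $k_0<k_{\rm esc}$. Then*
$$
k_{\rm esc}>k_0+\frac{\ln\bigl(1/(2|y_{k_0}|)\bigr)}{\ln(1+CL)},\qquad L=\sqrt{\varepsilon+\varepsilon^2}.
$$
*If $x_k=0$ for all $k<k_{\rm esc}$, the same holds with $L=\varepsilon$.*

*Proof.* Accepted steps do not increase $f$, so $f(z_k)\le f(z_0)<0$ and hence $x_k^2<\varepsilon y_k^2$. In particular $y_k\ne0$. Before escape, in either case, $\|g_k\|^2\le x_k^2+\varepsilon^2y_k^2\le L^2y_k^2$.

The running-maximum argument of [1] now applies. For $k_0\le k<k_{\rm esc}$, the quantity $M_k=\max_{k_0\le j\le k}|y_j|$ satisfies $M_{k+1}\le M_k+\Delta_k\le(1+CL)M_k$. It starts at $|y_{k_0}|$ and exceeds $\frac12$ at escape. ∎

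**The square root cannot be removed.** Let $c=\frac12\sqrt\varepsilon$, and take $\Delta_k=\|g_k\|$ and $s_k=\frac12\|g_k\|(c,1)$. These steps are feasible and keep the run on the ray $(ct,y_0+t)$, $t\ge0$. Before escape $\|g_k\|\le\frac12(c+\varepsilon)<\frac12$, so every trial point has $y<\frac34$. On that part of the ray,
$$
\frac{d}{dt}f(ct,y_0+t)=\tfrac14\varepsilon t-\varepsilon y(1-y^2)\le\varepsilon y\left(\tfrac14-\tfrac7{16}\right)<0.
$$
Choose $H_k$ to be the multiple of the identity for which $m_k(s_k)=f(z_k+s_k)-f(z_k)$. Then $\rho_k=1$, and this is a run of capped R-grad with $\mu_0=\overline\mu=1$.

With $t_k=y_k-y_0$ we have $t_1\ge\frac38\varepsilon y_0$. Since $\|g_k\|\ge ct_k$, we also have $t_{k+1}\ge(1+\frac c2)t_k$. Therefore
$$
k_{\rm esc}\le2+\frac{\ln\bigl(4/(3\varepsilon y_0)\bigr)}{\ln(1+\sqrt\varepsilon/4)}
=\mathcal O\bigl(\varepsilon^{-1/2}\ln(1/\varepsilon)\bigr).
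$$
For fixed $y_0<\frac12$ and small $\varepsilon$, this violates (2.1). It matches Proposition 4.1 up to the logarithm.

## 5 Conclusion

On the flat well with the exact Hessian, an accepted step before escape adds the radius to $y_k$. An anchored radius is at most $C\varepsilon y_k$, and the textbook radius stays above a constant free of $\varepsilon$. These two facts give the separation. The stall of the anchored rules persists under every model, but its order $1/\varepsilon$ needs a hypothesis on the steps.

## Appendix A. The quadratic decrease of truncated conjugate gradients as one sum

Proposition B.3 of [1] is independent of the escape theorem. It is proved there through subspace optimality and a separate lemma for boundary exits. A related bound for a shifted Hessian is [13, Lemma 8]. Expanding the step in the search directions handles every exit at once.

Let $m(s)=g^\top s+\frac12s^\top Hs$ with $H$ symmetric. If $g=0$ the method returns $0$. Otherwise it starts from $w_0=0$ and $r_0=p_0=-g$. Put $\kappa_j=p_j^\top Hp_j$ and, when $\kappa_j>0$, $\alpha_j=\|r_j\|^2/\kappa_j$. If $\kappa_j\le0$ or $\|w_j+\alpha_jp_j\|\ge\Delta$, the method returns the point $w_j+\tau p_j$ of norm $\Delta$ with $\tau>0$. Otherwise it sets
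$$
w_{j+1}=w_j+\alpha_jp_j,\qquad r_{j+1}=r_j-\alpha_jHp_j,\qquad p_{j+1}=r_{j+1}+\beta_jp_j,
$$
where $\beta_j=\|r_{j+1}\|^2/\|r_j\|^2$. It may return $w_{j+1}$ on any stopping test, and does so if $r_{j+1}=0$.

**Proposition A.1** (Quadratic decrease)**.** *The returned step satisfies $-m(s)\ge\frac12s^\top Hs$. In particular $-m(s)\ge\frac12\lambda\|s\|^2$ if $H\succeq\lambda I$.*

*Proof.* We use the Hestenes–Stiefel identities [12]
$$
p_i^\top Hp_j=0\quad(i<j),\qquad -g^\top p_j=\|r_j\|^2.\tag{A.1}
$$
The step is $s=\sum_it_ip_i$ with $t_i>0$ and $t_i\kappa_i\le\|r_i\|^2$. Indeed, either $\kappa_i\le0$, or $t_i=\alpha_i$, or the boundary is met at $t_i\le\alpha_i$. Hence
$$
-m(s)-\tfrac12s^\top Hs=-g^\top s-s^\top Hs=\sum_it_i\bigl(\|r_i\|^2-t_i\kappa_i\bigr)\ge0.\qquad∎
$$

*Remark* (The identities do not need definiteness). We recall the classical induction. Suppose that $r_l^\top p_i=p_l^\top Hp_i=0$ for $i<l\le j$. Then $r_j^\top p_j=\|r_j\|^2$, so $r_{j+1}$ is orthogonal to $p_0,\dots,p_j$, and hence to $r_0,\dots,r_j$. Since $Hp_i=(r_i-r_{i+1})/\alpha_i$, the product $r_{j+1}^\top Hp_i$ is $0$ for $i<j$ and $-\beta_j\kappa_j$ for $i=j$. Thus $p_{j+1}^\top Hp_i=0$ for $i\le j$, which closes the induction. Finally $-g^\top p_j=(r_j+Hw_j)^\top p_j=\|r_j\|^2$, which gives (A.1).
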